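# A Trichotomy for Reachability in Augmented Interval Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** An augmented interval Markov chain (AIMC) confines its transition probabilities to intervals and may require some of them to be equal. Chonev showed that reachability in AIMCs is in $\mathbf{P}$ when the number of uncertain transitions is constant. In general it is $\exists\mathbb{R}$-complete. We determine how far the first result extends if one restricts only the positions of the uncertain transitions. These positions form a bipartite graph on the rows and columns of the transition matrix, and we classify every class of such graphs which is closed under subgraphs.

For each such class, explicit criteria show that exact reachability is in $\mathbf{P}$, $\mathbf{NP}$-complete or $\exists\mathbb{R}$-complete, and that qualitative reachability is in $\mathbf{P}$ or $\mathbf{NP}$-complete. In particular, the exact problem is in $\mathbf{P}$ when all uncertain transitions leave a constant number of vertices, but $\mathbf{NP}$-complete when they enter just three. For every class in the polynomial case of the exact problem, we also find the best exponent of the running time up to an absolute constant factor, assuming the Exponential Time Hypothesis.

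## I. Introduction

The transition probabilities of a Markov chain used in verification are often estimates. Interval Markov chains [JL91] record a range for each of them, and optimal reachability probabilities in this model can be computed in polynomial time [CHK13]. When one unknown quantity governs several transitions, however, these transitions should not vary separately. Chonev [Cho17] introduced *augmented interval Markov chains (AIMCs)*, in which they can be declared equal.

The equalities make reachability much harder. Chonev proved the qualitative problem $\mathbf{NP}$-complete and the exact problem hard for square-root sum. The exact problem was later shown to be $\exists\mathbb{R}$-complete [Cho19, WJPK19, JKPW21]. It is in $\mathbf{P}$ for a constant number of uncertain transitions [Cho17, Theorem 4] and, more generally, for a constant number of parameters [HBK17]. Both positive results require the set of admissible chains to have constant dimension. They do not cover, for instance, ten uncertain vertices with arbitrarily many successors each.

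We ask which placements of the uncertain transitions keep reachability tractable when the intervals, the equalities and the rest of the chain are arbitrary. A placement is a bipartite graph between the rows and columns of the transition matrix, which we call the *pattern*. We consider all classes of patterns closed under subgraphs, so that learning a probability never takes a model out of its class. Three quantities decide the complexity:

- $d$, the smaller of the number of rows and the number of columns;
- $w$, the number of rows with at least three uncertain entries;
- $\nu$, the size of a largest matching, which is at most $d$.

| Class of patterns | Qualitative | Exact |
|---|---|---|
| $d$ and $w$ bounded | in $\mathbf{P}$ | in $\mathbf{P}$ |
| $d$ bounded, $w$ unbounded | in $\mathbf{P}$ | $\mathbf{NP}$-complete |
| $\nu$ bounded, $d$ unbounded | $\mathbf{NP}$-complete | $\mathbf{NP}$-complete |
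| $\nu$ unbounded | $\mathbf{NP}$-complete | $\exists\mathbb{R}$-complete |

First, we prove the qualitative column (Theorem 5). Second, we give new upper bounds of $\mathbf{P}$ and $\mathbf{NP}$ for the exact problem, both allowing unboundedly many parameters (Theorems 7 and 9). Third, we match them with lower bounds for all remaining classes (Theorem 13). For the last line of the table, the known $\exists\mathbb{R}$-hardness construction suffices. Finally, assuming the Exponential Time Hypothesis (ETH), we determine the exponent of each class in the first line up to a constant factor (Theorem 15). For example, it is $\Theta(k)$ for $k$ uncertain vertices.

## II. Preliminaries

### A. Markov chains

An AIMC $(V,\Delta,C)$ has a finite vertex set $V$, a non-empty interval $\Delta(u,v)\subseteq[0,1]$ for each transition $(u,v)\in V^2$, and a set $C$ of pairs of *tied* transitions. Endpoints are rational and may be open or closed. A *refinement* is a stochastic matrix $\delta$ which respects the intervals and gives tied transitions equal probability. The same refinement is used at every step.

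The *exact problem* asks, given vertices $s,t$, a rational $\tau$ and ${\sim}\in\{\le,\ge\}$, whether some refinement has $\mathbb{P}(s\twoheadrightarrow t)\sim\tau$. In the *qualitative problem*, $\tau\in\{0,1\}$. In the *approximate problem*, we also receive a rational $\varepsilon>0$ in binary, and are promised that the optimal probability differs from $\tau$ by more than $\varepsilon/2$. We write $L$ for the input length.

An AIMC has *$\epsilon$-known structure* if all refinements have the same positive transitions and these are bounded away from zero. We call it *acyclic* if its only cycles are self-loops at sinks.

A transition is *uncertain* if its interval is not a singleton, and *certain* otherwise. If a vertex has exactly one uncertain outgoing transition, its probability is forced, and we substitute it. Let $\mathbf{x}$ list the probabilities of the remaining uncertain transitions. The refinements are the solutions of a system of weak and strict linear inequalities in $\mathbf{x}$. Our algorithms first check by linear programming that one exists.

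The next lemma extends a step in the proof of [Cho17, Theorem 4], where $U$ contains the sources of all uncertain transitions.

**Lemma 1.** *Let $U\supseteq\{s,t\}$ contain an endpoint of every uncertain transition. For $u,v\in U$, let $\beta_{uv}$ be the probability that the chain started at $u$ next visits $U$ at $v$. One can compute in polynomial time polynomials in $\mathbf{x}$ of degree at most two which equal the $\beta_{uv}$ on all refinements. They are affine if $U$ contains all sources, or all targets, of uncertain transitions.*

*Proof.* The transitions within $V\setminus U$ are certain, and form a constant substochastic matrix. Let $W$ be the set of vertices which can reach, in this matrix, a row with sum below $1$. The other vertices of $V\setminus U$ never reach $U$. The matrix $\delta_{WW}$ has spectral radius below $1$, so
$$\beta=\delta_{UU}+\delta_{UW}(I-\delta_{WW})^{-1}\delta_{WU}.$$
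The inverse is constant. So is $\delta_{WU}$ if $U$ contains all sources, and so is $\delta_{UW}$ if it contains all targets. ∎

The probability of reaching $t$ from a vertex of $U$ is the same under $\beta$ as under $\delta$. A *tree* is a set $R$ with $t\in R\subseteq U$, together with a map $\pi:R\setminus\{t\}\to R$ whose iterates lead every vertex to $t$.

**Lemma 2.** *A vector $\mathbf{y}\in\mathbb{R}^U$ gives the probabilities of reaching $t$ if and only if, for some tree,*
$$
\begin{aligned}
&y_t=1,\qquad y_u=\textstyle\sum_v\beta_{uv}y_v\quad(u\ne t),\qquad y_u=0\quad(u\notin R),\\
&y_u>0\ \text{ and }\ \beta_{u,\pi(u)}>0\quad(u\in R\setminus\{t\}).
\end{aligned}\tag{1}
$$

*Proof.* The true probabilities satisfy (1) when $R$ is the set of vertices which can reach $t$ and $\pi$ follows shortest paths. Conversely, (1) excludes transitions from $U\setminus R$ into $R$, so $\mathbf{y}$ is correct outside $R$. Every vertex of $R$ can reach $t$, so $\beta$ restricted to $R\setminus\{t\}$ has spectral radius below $1$. The remaining equations therefore have a unique solution. ∎

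### B. Patterns

A *pattern* is a finite bipartite graph whose sides are called *rows* and *columns*, in which rows have degree at least two and columns have degree at least one. The pattern of an AIMC has an edge from row $u$ to column $v$ for each uncertain transition $(u,v)$. A vertex may give rise to both a row and a column, and these are distinct. We identify patterns under isomorphisms which preserve the sides.

A row is *wide* if its degree is at least three. For a pattern $G$, we define $d(G)$, $w(G)$ and $\nu(G)$ as in the introduction. By König's theorem, $\nu(G)$ is also the size of a smallest vertex cover.

A non-empty class $\mathcal{G}$ of patterns is *monotone* if it contains every pattern which is a subgraph of one of its members. In a problem *over $\mathcal{G}$*, the input is promised to have its pattern in $\mathcal{G}$.

We write $K_{m,n}$ for the complete pattern with $m$ rows and $n$ columns, $\sqcup$ for disjoint union, and $mK_{1,2}$ for $m$ disjoint copies of $K_{1,2}$. In a *fan*, each row has two neighbours: one column shared by all rows, and one column of its own.

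**Lemma 3.** *Let $\mathcal{G}$ be monotone.*

1. *If $\nu$ is unbounded on $\mathcal{G}$, then $\mathcal{G}$ contains all fans or all $mK_{1,2}$.*
2. *If $\nu$ is bounded and $d$ is not, then $\mathcal{G}$ contains $K_{1,m}\sqcup K_{m,2}$ for all $m\ge2$.*
3. *If $d$ is bounded and $w$ is not, then $\mathcal{G}$ contains all $K_{m,3}$.*

*Proof.* (1) Take a matching of size $2m^2$. Extend each of its edges to a copy of $K_{1,2}$ by choosing a second neighbour of its row. If $m$ copies have the same second neighbour, they form a fan. Otherwise, each column lies in at most $m$ copies, so each copy meets fewer than $2m$ copies, and a greedy choice gives $mK_{1,2}$. One alternative occurs for infinitely many $m$, and hence for all $m$.

(2) Take a member with very many rows and columns, and a vertex cover of bounded size. Each row outside the cover has two neighbours in it, so $m$ such rows share a pair of columns. Each column outside the cover has a neighbour in it, so $m$ such columns share a row. The two subgraphs are disjoint.

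(3) Members with sufficiently many wide rows have boundedly many columns. Among these rows, $m$ must share three columns. ∎

### C. First-order theory of the reals

The class $\exists\mathbb{R}$ consists of the problems reducible in polynomial time to the existential theory of the reals. We use three known results. All polynomials have rational coefficients.

**Theorem 4.**

1. [BPR06, Chapter 13] *Given at most $m\ge2$ polynomials of degree at most $D\ge2$ in $k$ variables, of total length $L$, one can list the sign vectors they take on $\mathbb{R}^k$ in time $(mD)^{O(k)}L^{O(1)}$.*
2. [GP05] *Fix $k$. Given $k$ polynomials of degree at most two in any number of variables, one can compute in polynomial time a set of points meeting every connected component of their common real zero set. Each point is given by a real univariate representation, that is, by rational functions of one real algebraic number.*
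3. [WJPK19, Lemma 29] *It is $\exists\mathbb{R}$-hard to decide whether a polynomial of degree at most four takes a non-positive value on $[0,1]^n$.*

### D. Subset sum problem

The *subset sum problem* asks whether some of $N$ given positive integers add up to a target $T$. It is $\mathbf{NP}$-complete. ETH states that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$. By the sparsification lemma [IPZ01] and the textbook reduction, it implies that for some $\gamma_0>0$, subset sum on $N$ numbers of $O(N)$ bits cannot be solved in time $O(2^{\gamma_0N})$.

## III. Qualitative case

We begin with the qualitative problem, for which only $d$ matters.

**Theorem 5.** *Let $\mathcal{G}$ be monotone. The qualitative problem over $\mathcal{G}$ is in $\mathbf{P}$ if $d$ is bounded on $\mathcal{G}$, and is $\mathbf{NP}$-complete otherwise.*

*Proof.* Suppose $d$ is bounded. Let $U$ consist of $s$, $t$ and the smaller side of the pattern, so that $\beta$ is affine. Whether the reachability probability is $0$, $1$ or neither depends only on which of the functions $\beta_{uv}$ and $1-\sum_v\beta_{uv}$ vanish. There are constantly many possibilities, and linear programming tells us which occur.

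Now suppose $d$ is unbounded. Membership in $\mathbf{NP}$ is part of [Cho17, Theorem 3]: guess the positive transitions, check the guess by linear programming, and analyse the graph. For hardness, case 1 or case 2 of Lemma 3 applies. We use two sinks $S,F$ and ask whether $S$ can be reached with probability $0$.

In case 1, take a 3-CNF formula. Give each variable a value $x_j\in[0,1]$ and its negation the value $1-x_j$. Represent each clause by a path with one vertex per literal. This vertex moves to $F$ with probability equal to the value of its literal, and otherwise continues. All occurrences of $x_j$ are tied. Each path ends in a fresh vertex which moves to $S$, and $s$ chooses a path uniformly.

The probability of reaching $S$ is $0$ exactly when each clause has a literal of value $1$. This is possible exactly when the formula is satisfiable. The pattern is a fan, and becomes $mK_{1,2}$ if we subdivide the uncertain transitions into $F$.

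In case 2, take a subset sum instance $a_1,\dots,a_m,T$ with $m\ge2$, scaled so that all these numbers are below $1$. Let $s$ move to $v_j$ with probability $x_j\in[0,a_j]$, and to $F$ with probability $1-T$. This forces $\sum_jx_j=T$. Let $v_j$ move to $F$ with a probability tied to $x_j$, to $S$ with a probability in $[0,a_j]$, and to a third sink with probability $1-a_j$. The pattern is $K_{1,m}\sqcup K_{m,2}$, and
$$\mathbb{P}(s\twoheadrightarrow S)=\sum_jx_j(a_j-x_j).$$
This vanishes in some refinement exactly when some subset sums to $T$. ∎

## IV. Constant number of rows or columns

We turn to the exact problem. If $\beta$ is affine and $\mathbf{y}$ is fixed, then (1) is linear in $\mathbf{x}$. We use this to move most variables to endpoints of their intervals. There are exponentially many choices of endpoints, but the next lemma finds a short list which serves for all $\mathbf{y}$ at once. Related enumerations for a fixed linear map appear in low-rank optimisation [OR04, HČR21].

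A *face* is a pair $(B,\sigma)$, where $B\subseteq\{1,\dots,n\}$ and $\sigma$ assigns 'lower' or 'upper' to each $j\notin B$. A point of a box *lies on* this face if each coordinate $j\notin B$ is at the endpoint $\sigma(j)$.

**Lemma 6.** *Let $A(\mathbf{y})$ be a matrix of length $L$, with at most $k$ rows and $n$ columns, whose entries are affine in $\mathbf{y}\in\mathbb{R}^k$. In time $(kL)^{O(k)}$ one can compute a list of faces with $|B|\le k$ and the following property. For every $\mathbf{y}$, every compact box $X\subseteq\mathbb{R}^n$ and every $\mathbf{z}\in X$, some $\mathbf{z}'\in X$ lies on a listed face and satisfies $A(\mathbf{y})\mathbf{z}'=A(\mathbf{y})\mathbf{z}$.*

*Proof.* Fix $\mathbf{y}$, $X=\prod_j[l_j,r_j]$ and $\mathbf{z}$. Choose a maximal independent set $I$ of rows of $A(\mathbf{y})$. Let $A$ be the submatrix on these rows, with columns $A_j$.

For a column basis $B$ and $j\notin B$, let $g^{B,j}$ be the vector in $\ker A$ which is supported on $B\cup\{j\}$ and has $j$-th entry $1$. Put $c=(\theta,\theta^2,\dots,\theta^n)$. For sufficiently small $\theta>0$, every product $c\cdot g^{B,j}$ has the sign of the first non-zero entry of $g^{B,j}$.

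Let $\mathbf{z}'$ maximise $c\cdot\mathbf{z}'$ subject to $\mathbf{z}'\in X$ and $A\mathbf{z}'=A\mathbf{z}$. The dual problem minimises, over $\mu\in\mathbb{R}^I$, the function
$$\mu\cdot A\mathbf{z}+\sum_j\max\{l_j(c_j-\mu\cdot A_j),\ r_j(c_j-\mu\cdot A_j)\}.$$
This is affine on each closed cell of the arrangement of hyperplanes $\mu\cdot A_j=c_j$. As $A$ has full row rank, no cell contains a line, so the minimum is attained at a vertex $\mu$.

At this vertex, $\mu\cdot A_j=c_j$ for all $j$ in some basis $B$. For $j\notin B$, it follows that
$$c_j-\mu\cdot A_j=c\cdot g^{B,j}\ne0.$$
By complementary slackness, $z_j'=r_j$ if this number is positive, and $z_j'=l_j$ if it is negative.

Thus $\mathbf{z}'$ lies on a face determined by $B$ and the signs of the entries of the vectors $g^{B,j}$. By Cramer's rule, given $I$ and $B$, these signs are determined by those of at most $kn+1$ minors of $A(\mathbf{y})$. Each minor has degree at most $k$ in $\mathbf{y}$. For each of the at most $2^k(n+1)^k$ pairs $(I,B)$, list the sign vectors of these minors by Theorem 4(1). Output the corresponding face whenever the minor on $I\times B$ is non-zero, the empty minor being $1$. ∎

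**Theorem 7.** *Let $k\ge1$. The exact problem can be decided*

1. *in time $L^{O(k)}$ if the pattern has at most $k$ rows;*
2. *in time $\varphi(k,w)\,L^{O(k)}$ if it has at most $k$ columns and $w$ wide rows;*
3. *in time $\psi(k)\,L^{O(1)}$ if it has at most $k$ edges.*

*Here $\varphi,\psi$ are computable, and the constants in the exponents are absolute.*

*Proof.* Let $U$ consist of $s$, $t$ and the rows in cases 1 and 3, or of $s$, $t$ and the columns in case 2. Then $|U|\le k+2$ and $\beta$ is affine.

The ties, and the row sums of rows of degree two, are equations of the form $x_e=a$ or $x_e=\pm x_{e'}+a$. Solving them writes every $x_e$ as a constant or as $\pm z_j+a$, for free variables $z_1,\dots,z_n$. Each interval constraint now involves at most one variable. Hence the refinements correspond to the points of a box $\prod_jJ_j$ which satisfy one linear equation per wide row. We may assume that every $J_j$ has positive length.

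Let $\eta_0$ be half the least of these lengths, or $1$ if $n=0$. For $0<\eta\le\eta_0$, let $J_j(\eta)\subseteq J_j$ be the closed interval obtained by moving each open endpoint inwards by $\eta$.

We call some variables *kept*: none in case 1, the at most $kw$ variables occurring in wide rows in case 2, and all in case 3. For each tree, consider the functions
$$\sum_v\beta_{uv}(\mathbf{z})y_v\quad(u\ne t),\qquad\beta_{u,\pi(u)}(\mathbf{z})\quad(u\in R\setminus\{t\}),$$
together with the sums of the wide rows in case 1. These $O(k)$ functions are affine in $\mathbf{z}$. Their coefficients on the variables which are not kept form a matrix $A(\mathbf{y})$, to which we apply Lemma 6. In case 3 we simply use the empty face.

For each listed face $(B,\sigma)$, replace every variable $z_j$ which is neither kept nor in $B$ by the endpoint $\sigma(j)$ of $J_j(\eta)$. Then use Theorem 4(1) to test the system consisting of:

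- the conditions (1) and $y_s\sim\tau$;
- the equations of the wide rows;
- $0<\eta\le\eta_0$, and $z_j\in J_j$ for the surviving variables.

Accept if any of these systems has a solution.

By Lemma 2, a solution gives a refinement meeting the threshold. Conversely, take such a refinement $\mathbf{z}$, with its vector $\mathbf{y}$ and its tree. Choose $\eta$ so that $\mathbf{z}\in\prod_jJ_j(\eta)$. Lemma 6 moves the variables which are not kept onto a listed face without changing any of the functions above. The resulting point solves one of the systems.

There are $(k+2)^{O(k)}$ trees. Each system has degree two. It has $O(k)$ variables and conditions in cases 1 and 3, and $O(k+kw)$ in case 2. Since we may assume $k\le L$, the time bounds follow. ∎

Case 3 is Chonev's theorem, with its exponent made explicit.

## V. Constant matching number

When only $\nu$ is bounded, $\beta$ may be a quadratic map of unbounded rank. It still has constantly many entries, and this suffices for membership in $\mathbf{NP}$. The following lemma combines Theorem 4(2) with a standard argument on tight constraints [BPR06, Chapter 13].

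**Lemma 8.** *Fix $k$. Solvability over $\mathbb{R}$ of $k$ quadratic equations together with any number of weak or strict linear inequalities is in $\mathbf{NP}$.*

*Proof.* Add variables $\eta\ge0$ and $\zeta$ with $\eta\zeta=1$, and replace each strict inequality $\ell>0$ by $\ell\ge\eta$. The linear constraints now define a closed polyhedron $P$, and the $k+1$ quadratic equations define a set $Z$.

Suppose $P\cap Z\ne\emptyset$. Choose a point in it whose set $I$ of tight inequalities is maximal under inclusion. Let $H$ be the affine space on which the inequalities in $I$ are tight, and let $Y$ be the connected component of this point in $Z\cap H$.

The set $Y\cap P$ is closed in $Y$. By maximality, every inequality outside $I$ is strict throughout $Y\cap P$, so this set is also open in $Y$. Hence $Y\subseteq P$.

The algorithm guesses $I$, parametrises $H$ over $\mathbb{Q}$, and samples every component of $Z\cap H$ by Theorem 4(2). It accepts if some sample point lies in $P$. This test evaluates signs of univariate polynomials at an algebraic number, and takes polynomial time. ∎

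**Theorem 9.** *For every fixed $k$, the exact problem for patterns with $\nu\le k$ is in $\mathbf{NP}$.*

*Proof.* Let $U$ consist of $s$, $t$ and the vertices in a smallest vertex cover of the pattern. Guess a tree, and introduce variables $b_{uv}$ with $b_{uv}=\beta_{uv}(\mathbf{x})$. By Lemma 1, these are at most $(k+2)^2$ quadratic equations. Written in terms of $b$, the conditions (1) add at most $k+1$ quadratic equations. Their other parts are linear, as are $y_s\sim\tau$ and the conditions for $\mathbf{x}$ to be a refinement. Now apply Lemmas 2 and 8. ∎

## VI. Hardness for the remaining patterns

This section gives a reduction for each family in Lemma 3. The constructions share the following conventions, and all are acyclic with $\epsilon$-known structure.

There are two sinks $S,F$, and the *value* of a vertex is its probability of reaching $S$. Given variables $\xi_1,\dots,\xi_n\in[0,1]$, put
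$$\lambda=\frac1{8n},\qquad p_j=\lambda(1+\xi_j).$$
A transition *labelled* $p_j$ has interval $[\lambda,2\lambda]$, and transitions with the same label are tied. A *slack* transition has interval $[1/2,1]$ and takes the remaining probability in its row.

A *switch* is a vertex with one labelled transition and one slack transition. A *coin* is a switch with targets $S$ and $F$, so its value is $p_j$ or $1-p_j$. A *mixture* is a vertex with only certain transitions, and a *relay* is a mixture with one successor.

An AIMC *realises* $f$ if its initial vertex has value $\alpha+\kappa f(\xi)$ for known rationals $\alpha$ and $\kappa>0$. When both coins are present for every variable, we have two tools which add no uncertain transitions.

**(A)** For any affine $\ell$ and sufficiently small $\kappa>0$, some mixture has value $1/2+\kappa\ell$. To see this, write $\ell$ as a constant $a$ plus a non-negative combination of coin values. Give each coin $\kappa$ times its coefficient, give $S$ the probability $1/2+\kappa a$, and give $F$ the rest.

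**(B)** If $f$ is realised, then so is $f+\ell$ for any affine $\ell$. Indeed, mix vertices of values $\alpha+\kappa f$ and $1/2+\kappa'\ell$ in the ratio $\kappa':\kappa$.

All scaling constants can be chosen with polynomial bit length.

A quadratic polynomial is *$k$-anchored* if each of its monomials of degree two contains one of $\xi_1,\dots,\xi_k$. This property is unchanged when we pass from $\xi$ to $p$.

**Lemma 10.** *Given non-empty finite sets $E_1,\dots,E_k\subseteq\mathbb{N}$ and $T\in\mathbb{N}$, one can construct in polynomial time a $k$-anchored quadratic $f$ with the following property. Its maximum on the unit cube is $0$ if $T\in E_1+\dots+E_k$, and is at most $-1/(2k+1)$ otherwise.*

*Proof.* For a set $E=\{a_0<\dots<a_m\}$, take fresh variables $\zeta_1,\dots,\zeta_m\in[0,1]$ and define affine forms
$$z=a_0+\sum_l(a_l-a_{l-1})\zeta_l,\qquad q=a_0^2+\sum_l(a_l^2-a_{l-1}^2)\zeta_l.$$
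Setting the first $j$ variables to $1$ and the others to $0$ gives $(z,q)=(a_j,a_j^2)$.

We claim that always $q-z^2\ge\operatorname{dist}(z,E)^2$. This is clear if $m=0$. Otherwise, for $1\le j\le m$, consider
$$q-(a_{j-1}+a_j)z+a_{j-1}a_j.$$
Its coefficient on $\zeta_l$ is negative for $l<j$, zero for $l=j$ and positive for $l>j$. Its minimum is therefore attained where $(z,q)=(a_j,a_j^2)$, and equals $0$. Choosing $j$ with $z\in[a_{j-1},a_j]$ gives
$$q-z^2\ge(z-a_{j-1})(a_j-z)\ge\operatorname{dist}(z,E)^2.$$

Construct $z_i,q_i$ in this way for each $E_i$. Let $M$ be the largest element of any $E_i$, put $y_i=M\xi_i$ for $i\le k$, and define
$$-f=\sum_i(q_i-z_i^2)+\sum_i(z_i-y_i)^2+\Big(\sum_iy_i-T\Big)^2.$$
The terms $z_i^2$ cancel, so $f$ is $k$-anchored. By the claim, $f\le0$, and any representation of $T$ gives a zero of $f$. If there is no representation, then
$$1\le\sum_i\operatorname{dist}(z_i,E_i)+\sum_i|z_i-y_i|+\Big|\sum_iy_i-T\Big|.$$
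The Cauchy–Schwarz inequality now gives $-f\ge1/(2k+1)$. ∎

**Lemma 11.** *In polynomial time, one can realise*

1. *any polynomial of degree at most four, with pattern a fan or $mK_{1,2}$, whichever is prescribed;*
2. *any $k$-anchored quadratic in $n\ge k\ge1$ variables, with pattern $K_{1,n+1}\sqcup K_{k,2}$.*

*Proof.* (1) This is the construction of [Cho17, Remark 7]. The identity
$$-p_1\cdots p_r=-1+\sum_i(1-p_i)p_{i+1}\cdots p_r$$
writes the polynomial as a constant plus a non-negative combination of products of factors $p_j$ and $1-p_j$. Represent each product by a path of switches whose other target is $F$, ending in its own relay to $S$. The initial vertex is a mixture of these paths. The pattern is a fan. Inserting a separate relay in each uncertain transition to $F$ gives $mK_{1,2}$.

(2) Write $f=a+\sum_{j\le n}p_j\ell_j$, where each $\ell_j$ is affine in $p_1,\dots,p_k$. Take $k$ coins, of values $p_1,\dots,p_k$. Let $v_0$ move to $S$ with probability $1/2$, to each coin with probability $1/(4k)$, and to $F$ with probability $1/4$. Its value is
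$$g=\frac12+\frac1{4k}\sum_{i\le k}p_i.$$
For small $\kappa>0$, adjusting these probabilities gives mixtures $v_j$ of value $g+\kappa\ell_j-1/(4k)$ for $1\le j\le k$, and of value $g+\kappa\ell_j$ for $k<j\le n$.

Give $s$ a transition labelled $p_j$ to each $v_j$, and a slack transition to $v_0$. Its value is
$$g+\kappa\sum_jp_j\ell_j-\frac1{4k}\sum_{j\le k}p_j=\frac12+\kappa(f-a).$$
The only rows are $s$ and the coins, so the pattern is as stated. ∎

With three columns, we will multiply only one pair of affine forms. On the other hand, wide rows let us impose many linear equations. The idea that a single square can force many variables to be Boolean is due to Pardalos and Vavasis [PV91] and Matsui [Mat96]. We give a version suited to rows of degree three.

**Lemma 12.** *The exact and approximate problems are $\mathbf{NP}$-hard for acyclic AIMCs with $\epsilon$-known structure whose pattern has three columns.*

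*Proof.* We reduce from positive one-in-three satisfiability [Sch78]. This asks whether given equations $b_i+b_j+b_l=1$ have a solution in $\{0,1\}^N$. Relax these variables to $[0,1]$, put $z_0=0$, and add variables $z_i,m_i\in[0,1]$ with
$$z_i=\frac{3b_i+z_{i-1}}4,\qquad m_i\ge b_i+z_{i-1}-1.$$
The relaxed system is feasible, as we can take $b_i=1/3$ and $m_i=1$.

Define affine forms by $q_0=0$ and $q_i=(9b_i+6m_i+q_{i-1})/16$, and put $D_i=q_i-z_i^2$. We have
$$b_iz_{i-1}-m_i\le\min\{b_iz_{i-1},\,(1-b_i)(1-z_{i-1})\}\le b_i(1-b_i),$$
where the last step distinguishes whether $z_{i-1}\le1-b_i$. Therefore
$$16D_i=9b_i(1-b_i)+6(m_i-b_iz_{i-1})+D_{i-1}\ge3b_i(1-b_i)+D_{i-1}.$$
In particular, $D_N\ge0$. A Boolean solution gives $D_N=0$ on taking $m_i=b_iz_{i-1}$. If there is no Boolean solution, then some $b_i$ lies in $[1/3,2/3]$, since otherwise rounding would produce one. In that case $D_N\ge\frac23\cdot16^{-N}$. It remains to realise $-D_N$ on the solutions of the linear system.

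Call an equation *short* if it sets the sum of two or three variables in $[0,1]$, with repetitions allowed, to some $a\in\{0,1,2\}$. Short equations express the constants $0$ and $1$, and complements $1-\xi$. They then express $\xi+\xi'=\xi''$ as $\xi+\xi'+(1-\xi'')=1$, and hence also halves and means.

Now $z_i$ is obtained by taking two means. The inequality on $m_i$ says that
$$\frac{b_i+z_{i-1}}2+\sigma_i=\frac{m_i+1}2$$
for some $\sigma_i\in[0,1]$. So, with auxiliary variables, the whole system consists of short equations.

Include both coins for every variable. Let $p$ be the label of $z_N$, and let $H$ be the coin of value $p$. For a short equation with $r$ terms and sum $a$, add a vertex whose $r$ transitions, labelled by these terms, go to distinct members of $\{S,F,H\}$. Give it also a certain transition of probability $1-\lambda(r+a)$ to a relay to $F$. Its row sum enforces the equation, whether or not the vertex is visited.

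Finally, a switch moving to $H$ with probability $p$, and otherwise to $F$, has value $\lambda^2(1+z_N)^2$. By (B), we realise $z_N^2-q_N=-D_N$. The only columns are $S$, $F$ and $H$. The gap between positive and negative instances has polynomial bit length, so the reduction also applies to the approximate problem. ∎

**Theorem 13.** *Let $\mathcal{G}$ be monotone. The exact problem over $\mathcal{G}$ is*

1. *in $\mathbf{P}$ if $d$ and $w$ are bounded on $\mathcal{G}$;*
2. *$\mathbf{NP}$-complete if $\nu$ is bounded but $d$ or $w$ is not;*
3. *$\exists\mathbb{R}$-complete if $\nu$ is unbounded.*

*The approximate problem is in $\mathbf{P}$ in case 1 and is $\mathbf{NP}$-hard otherwise. All these lower bounds hold for acyclic AIMCs with $\epsilon$-known structure.*

*Proof.* The upper bounds are Theorem 7, Theorem 9 and [Cho17, Theorem 5].

In case 2, if $d$ is bounded, apply Lemmas 3(3) and 12. Otherwise, apply Lemma 10 to a subset sum instance $a_1,\dots,a_k,T$, with $E_i=\{0,a_i\}$. By Lemmas 3(2) and 11(2), the resulting quadratic can be realised with a pattern in $\mathcal{G}$. Its gap gives hardness of both problems.

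In case 3, Lemmas 3(1) and 11(1) realise every polynomial of degree at most four with a pattern in $\mathcal{G}$. Theorem 4(3) gives $\exists\mathbb{R}$-hardness. The quadratic just used gives $\mathbf{NP}$-hardness of the approximate problem. ∎

*Remark 14.* This also shows how far the square-root sum bound of [Cho17, Theorem 6] extends. It holds over every monotone class on which $\nu$ is unbounded. A polynomial-time many-one reduction for any other class would place square-root sum in $\mathbf{NP}$.

## VII. The exponent in the polynomial case

We now show that the running times in Theorem 7 are of the right order for every class. Let $\mathcal{G}$ be monotone, with $d$ and $w$ bounded. Its *exponent* is the infimum of all $\gamma\ge1$ such that the exact problem over $\mathcal{G}$ can be solved in time $O(L^\gamma)$. Let $d_\infty(\mathcal{G})$ be the largest value which $d$ takes on infinitely many members of $\mathcal{G}$, or $0$ if $\mathcal{G}$ is finite.

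The lower bound uses the familiar splitting of an instance into $k$ lists, as in [PW10]. Bounds of a similar form are known for optimisation over zonotopes [FGHS25].

**Theorem 15.** *Let $\mathcal{G}$ be monotone, with $d$ and $w$ bounded. Its exponent is $O(1+d_\infty(\mathcal{G}))$. Assuming ETH, it is $\Theta(1+d_\infty(\mathcal{G}))$, even for acyclic AIMCs with $\epsilon$-known structure. The implied constants do not depend on $\mathcal{G}$.*

*Proof.* Write $e=d_\infty(\mathcal{G})$. All but finitely many members have at most $e$ rows or at most $e$ columns, and are covered by cases 1 and 2 of Theorem 7. The others are covered by case 3. This proves the upper bound.

For the lower bound we may assume $e\ge6$. We claim that, for some $k\ge(e-2)/4$, every $k$-anchored quadratic can be realised with a pattern in $\mathcal{G}$, in polynomial time of degree independent of $\mathcal{G}$. Infinitely many members have exactly $e$ rows, or infinitely many have exactly $e$ columns.

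*Members with $e$ rows.* These contain rows of arbitrarily large degree. Choose such a row, and trim every other row to degree two. Then delete the edges from the chosen row to the columns used by the others. This leaves $K_{1,m}\sqcup G'$, where $G'$ has $e-1$ rows of degree two. There are finitely many such $G'$, so one of them occurs for all $m\ge2$.

Colour the columns of $G'$ with two colours so that $k\ge(e-1)/2$ rows see both colours. Such a colouring exists because a random one achieves this on average. Delete the other rows and any isolated columns. Make the columns of one colour relays to $S$, and the rest relays to $F$. The $k$ rows then serve as the coins in Lemma 11(2), which proves the claim in this case.

*Members with $e$ columns.* These have arbitrarily many rows, so some pair of columns has arbitrarily many common neighbours. For each column $c$ outside this pair, choose an adjacent row $r(c)$ and another neighbour $c'$ of that row.

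Mark each of these $e-2$ columns independently with probability $1/2$. Call $c$ *good* if it is marked and $c'$ is not. This has probability at least $1/4$, so some marking has $k\ge(e-2)/4$ good columns $c_1,\dots,c_k$.

Retain the edges from $r(c_i)$ to $c_i$, and one edge to an unmarked column from each row so used. Also retain a copy of $K_{m,2}$ on the chosen pair, using other rows. There are finitely many such configurations apart from the value of $m$, so one of them occurs for all $m$.

Given a $k$-anchored quadratic $f$ in $n$ variables, write $f=\ell_0+\sum_{i\le k}p_i\ell_i$ with all $\ell_i$ affine. Let the chosen pair be $S,F$, and use the rows of $K_{2n,2}$ as coins. By (A), let $c_i$ be a mixture of value $1/2+\kappa\ell_i$, and label the transition into it with $p_i$. Make the other unmarked columns relays to $F$. The remaining transition of each row $r(c_i)$ is slack.

The values of the distinct rows $r(c_i)$ add up to $\kappa\sum_ip_i\ell_i$ plus an affine function. Mixing these rows uniformly and applying (B) realises $f$. This proves the claim.

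Now take a subset sum instance with $N$ numbers of $O(N)$ bits. Split the numbers into $k$ groups of size at most $\lceil N/k\rceil$, and let $E_i$ be the set of subset sums of group $i$. Lemma 10 and the claim produce an equivalent reachability instance over $\mathcal{G}$. Its length and construction time are at most $2^{CN/k}N^{O(1)}$, for an absolute constant $C$.

An algorithm running in time $O(L^\gamma)$, with $\gamma\ge1$, would therefore solve subset sum in time $2^{C\gamma N/k}N^{O(\gamma)}$. Under ETH, this forces
$$\gamma\ge\frac{\gamma_0k}{C}\ge\frac{\gamma_0(e-2)}{4C}.\qquad∎$$
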